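# Depth Bounds for Relational GNNs with Composition Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-GNN[$t$] architecture of Ståhlberg, Bonet, and Geffner learns general policies by embedding pairs of objects and composing only pairs whose objects are close in the state. Its layers can be much cheaper than rounds of 2-FWL. We ask how many of them are needed to separate all the states with $n$ objects that the architecture can separate at all. For 2-FWL, the answer is $\Theta(n)$. For R-GNN[1], the version that works best in practice, we show that it is $\Theta(n^{3/2})$. The upper bound holds for all $t\ge1$ and predicates of any arity, and rests on a matrix version of the bound for graphs without four-cycles. The lower bound is met by a navigation problem on which R-GNN[2] needs only $O(\log n)$ layers. For each fixed $t\ge 2$, we prove a lower bound of $\Omega(n^{4/3})$. The upper bound requires an aggregation function that can count. With the maximum, the answer becomes $n^2$ up to logarithmic factors, even if all compositions are included.

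## Introduction

A general policy for a planning domain can be obtained by acting greedily on a value function computed by a relational graph neural network (R-GNN). For this to work, the network must tell apart states whose values differ. Plain R-GNNs cannot compose binary relations, while networks that follow the 2-FWL algorithm can, at the price of $n^3$ messages per layer. Ståhlberg, Bonet, and Geffner (2025) propose an intermediate model, R-GNN[$t$], that composes the pairs $(u,v)$ and $(v,w)$ only if each consists of objects at distance at most $2^{t-1}$. They obtain their best results with $t=1$.

The cost of a network also depends on its number of layers, and omitting compositions may slow down the flow of information. Counting pairs shows that $O(n^2)$ layers exhaust the distinguishing power of R-GNN[$t$]. We know of no better bound for this model.

In this paper, we determine the order of growth for $t=1$ and bound it for the other values of $t$. The answer depends on whether the aggregation function can count, as the sum and the log-sum-exp smooth maximum can.

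| Model | Counting aggregation | Max aggregation |
|---|---|---|
| R-GNN[1] | $\Theta(n^{3/2})$ | $\Omega(n^2/\log^4 n)$ and $O(n^2)$ |
| R-GNN[$t$], fixed $t\ge2$ | $\Omega(n^{4/3})$ and $O(n^{3/2})$ | $\Omega(n^2/\log^4 n)$ and $O(n^2)$ |
| 2-FWL | $\Theta(n)$ (known) | $\Omega(n^2/\log^4 n)$ (new) and $O(n^2/\log n)$ (known) |

The lower bounds use a fixed set of predicates of arity at most two, and hold for embeddings of any dimension and precision. They also show that a larger $t$ can help when a smaller one is already expressive enough: going from $t$ to $t+1$ can reduce the number of layers from superlinear to logarithmic.

After related work and background, we prove the upper bound. A navigation example then introduces the method behind the lower bounds. The last two sections cover max aggregation and what remains open.

## Related Work

**Expressivity in planning.** Horčík and Šír (2024) and Drexler et al. (2024) test which states of standard benchmarks are confused by GNNs and coloring algorithms. Other sparse higher-order networks are studied by Morris, Rattan, and Mutzel (2020), Zhou et al. (2023), and Barceló et al. (2025). These works address distinguishing power and the cost of a layer.

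**Rounds of Weisfeiler–Leman.** Fürer (2001) shows that 2-FWL may need $\Omega(n)$ rounds. The upper bound was lowered to $O(n^2/\log n)$ by Kiefer and Schweitzer (2016), to $O(n\log n)$ by Lichter, Ponomarenko, and Schweitzer (2019), and to $5(n-1)$ by Döring and Neuen (2026). We take from Lichter et al. the idea of turning colorings into a chain of matrix spaces. Their argument needs arbitrary matrix products, which R-GNN[$t$] lacks. Trade-offs between dimension and rounds are given by de Rezende et al. (2024).

**Refinement without counting.** Lichter et al. note that the bound of Kiefer and Schweitzer also holds without counting, whereas their own method seems to depend on it. The best lower bound that we know for three-variable logic without counting is linear. Berkholz (2014) gives tight bounds for its existential negation-free fragment. Theorem 7 shows that the $O(n^2/\log n)$ bound is nearly tight for the full logic.

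**Tools.** Lemma 2 extends to matrices the $O(n^{3/2})$ bound for graphs without four-cycles (Kővári, Sós, and Turán 1954), by adapting its spectral proof. We use it as girth is used for greedy spanners (Althöfer et al. 1993). Weaver (2018) studies other extremal problems in which matrix spaces replace graphs. Our lower bounds use parity twists (Cai, Fürer, and Immerman 1992), Sidon sets (Erdős and Turán 1941), and extension properties of random structures (Fagin 1976). Additive constructions have also been used to slow down graph bootstrap percolation (Balogh et al. 2019).

## Background

We recall the architecture and describe the colorings that it computes.

### Relational GNNs and R-GNN[$t$]

A state $S$ is a set of ground atoms over a finite set $O$ of objects. It includes atoms that encode the goal, and an atom $\mathrm{Obj}(o)$ for every object. An R-GNN starts with equal embeddings for all objects. In each layer, every atom sends each of its arguments a message that depends on the predicate, the position, and the embeddings of all its arguments. Every object then aggregates its messages and updates its embedding.

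Let $R_1$ contain the pairs of objects that occur together in an atom of $S$, and let $R_t=R_{t-1}\circ R_{t-1}$. These relations are reflexive and symmetric. For $t\ge1$, R-GNN[$t$] is an R-GNN whose objects are the pairs in $O^2$. Its set of atoms $A_t(S)$ contains:

1. for each $p(o_1,\dots,o_k)\in S$, an atom with predicate $p$ whose $k^2$ arguments are the pairs $(o_i,o_j)$; and
2. the composition atom $\triangle((u,v),(v,w),(u,w))$ whenever $(u,v),(v,w)\in R_t$.

The value $V(S)$ is computed from the sum of the final embeddings of the pairs $(o,o)$. The *dense model* is the variant that has all $n^3$ composition atoms.

Two details matter below. The third argument of a composition atom need not be in $R_t$, and all three arguments receive messages.

### Colorings and Depth

Let $C_0$ give every pair the same color, and let

$$C_{i+1}(e)=\Big(C_i(e),\ \{\!\{\,(p,j,C_i(e_1),\dots,C_i(e_k)) \mid p(e_1,\dots,e_k)\in A_t(S),\ e_j=e\,\}\!\}\Big).$$

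The *max colors* $C^{\max}_i$ are defined with sets in place of multisets, so $C_i$ determines $C_i^{\max}$. The coloring is *stable at round $i$* if $C_i$ and $C_{i+1}$ induce the same partition, which then never changes again.

The embedding of $e$ after $i$ layers is a function of $C_i(e)$, and under max aggregation, of $C_i^{\max}(e)$. Conversely, on states of bounded size, large enough networks represent these colors injectively by the usual construction with one-hot messages (Morris et al. 2019; Xu et al. 2019).

**Definition 1 (Depth).** R-GNN[$t$] *separates* two states in $L$ layers if their multisets $\{\!\{C_L(o,o)\mid o\in O\}\!\}$ differ. The depth $D_t(n)$ is the least $L$ such that any two states with at most $n$ objects, over any language, are either separated in $L$ layers or never separated. The depth $D^{\max}_t(n)$ is defined likewise from max colors.

For both kinds of colors, the color of $(u,v)$ determines that of $(v,u)$. This follows by induction, because reversing all pairs maps $A_t(S)$ to itself up to a fixed permutation of the positions of each predicate.

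Given two states, call a binary relation, specified in each of them, *$i$-definable* if one set of colors $C_i^{\max}$ describes it in both. The following facts are read off the atoms.

- **(F1)** The binary predicates, the identity, and $R_t$ are 1-definable.
- **(F2)** Converses and Boolean combinations of $i$-definable relations are $i$-definable.
- **(F3)** If $P,Q\subseteq R_t$ are $i$-definable, then $P\circ Q$ is $(i+1)$-definable.
- **(F4)** If an $i$-definable $P\subseteq R_t$ is empty in exactly one of the states, then both kinds of colors separate them in $i+1$ layers. Indeed, $P\circ P^{-1}$ meets the diagonal in exactly one state.

## An Upper Bound on the Depth

In two layers, a pair in $R_t$ learns about all walks of length three between its objects. A distinction that appears later must be independent of such walks. For graphs, adding edges that never close a four-cycle has to stop after $O(n^{3/2})$ steps. A new distinction may be spread over many pairs, however, so we need this fact for matrices. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x^*y)$ and its norm $\|x\|$.

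**Lemma 2 (Matrices without Four-Cycles).** *Let $a_1,\dots,a_m$ be orthonormal Hermitian $n\times n$ matrices such that $\operatorname{tr}(a_ja_pa_qa_r)=0$ whenever $p,q,r<j$. Then $m\le\sqrt6\,n^{3/2}$.*

*Proof.* Define

$$T=\sum_j a_j\otimes\overline{a_j},\qquad W=\sum_j a_j^2,\qquad Z=\|W\|^2=\sum_{j,p}\|a_ja_p\|^2 .$$

The matrix $T$ is Hermitian. It maps the vector of entries of the identity matrix, of squared norm $n$, to the vector of entries of $W$. Hence it has an eigenvalue whose square is at least $Z/n$, and $\operatorname{tr}T^4\ge Z^2/n^2$.

On the other hand,

$$\operatorname{tr}T^4=\sum_{p,q,r,s}|\operatorname{tr}(a_pa_qa_ra_s)|^2 .$$

The trace is invariant under rotation, so in every nonzero term the largest index occurs at least twice. Four pairs of positions are cyclically adjacent and two are opposite. Therefore

$$\begin{aligned}\operatorname{tr}T^4&\le 4\sum_{j,p,q}|\operatorname{tr}(a_ja_ja_pa_q)|^2+2\sum_{j,p,q}|\operatorname{tr}(a_ja_pa_ja_q)|^2\\ &\le 4\sum_{j,p}\|a_ja_ja_p\|^2+2\sum_{j,p}\|a_ja_pa_j\|^2\ \le\ 6Z .\end{aligned}$$

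The second step is Bessel's inequality for the sum over $q$. The third uses $\|xy\|\le\|x\|\|y\|$ and $\|a_j\|=1$. Thus $Z\le 6n^2$, and $m=\operatorname{tr}W\le\sqrt{nZ}\le\sqrt6\,n^{3/2}$. ∎

**Theorem 3 (Upper Bound).** *For every $t\ge1$ and every state with $n$ objects, the coloring is stable after at most $4\sqrt6\,n^{3/2}+3$ rounds. Consequently, $D_t(n)\le31\,n^{3/2}$.*

*Proof.* Write $R=R_t$, and let $x|_R$ be the matrix $x$ with its entries outside $R$ set to zero. Let $E_i$ be the space of complex $O\times O$ matrices that vanish outside $R$ and whose entry at $e\in R$ depends only on $C_i(e)$. These spaces form an increasing chain. They are closed under conjugate transposition, since the color of a pair determines that of its reverse.

We claim first that

$$(abc)|_R\in E_{i+2}\quad\text{for all }a,b,c\in E_i. \tag{1}$$

The entry $(ab)(u,w)=\sum_v a(u,v)\,b(v,w)$ is a sum over the composition atoms with third argument $(u,w)$. It therefore depends only on $C_{i+1}(u,w)$, whether or not $(u,w)\in R$. For $(u,v)\in R$, the entry

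$$(abc)(u,v)=\sum_{w:\,(v,w)\in R}(ab)(u,w)\,c(w,v)$$

is a sum over the composition atoms with first argument $(u,v)$. Each term is determined by the colors $C_{i+1}$ of the other two arguments. This proves (1).

We claim next that

$$\text{if }E_i=E_{i+2},\text{ then the coloring is stable at round }i+1. \tag{2}$$

The hypothesis says that $C_i$, $C_{i+1}$, and $C_{i+2}$ induce the same partition of $R$. A pair $(u,w)\notin R$ occurs only as the third argument of composition atoms. Its color $C_{j+1}$ thus carries exactly the information in the multiset of pairs $(C_j(u,v),C_j(v,w))$ with $(u,v),(v,w)\in R$. It follows that $C_{i+1}$ and $C_{i+2}$ also induce the same partition outside $R$. Both determine membership in $R$, which proves (2).

Now suppose that the coloring is not stable at round $4m-1$. By (2), $E_{4j-2}\ne E_{4j}$ for $j=1,\dots,m$. The orthogonal complement of $E_{4j-2}$ in $E_{4j}$ is closed under conjugate transposition, so it contains a Hermitian matrix $a_j$ of norm one. These matrices are orthonormal.

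If $p,q,r<j$, then $a_p,a_q,a_r\in E_{4j-4}$, and (1) gives $(a_pa_qa_r)|_R\in E_{4j-2}$. As $a_j$ vanishes outside $R$,

$$\operatorname{tr}(a_ja_pa_qa_r)=\langle a_j,(a_pa_qa_r)|_R\rangle=0 .$$

Lemma 2 yields $m\le\sqrt6\,n^{3/2}$, and the first statement follows.

For the second, apply the first to the disjoint union of the two states, in which the pairs of each state keep their colors. Once the union is stable, equal multisets of colors remain equal. Finally, $4\sqrt6\,(2n)^{3/2}+3\le31\,n^{3/2}$. ∎

## Example: Navigation along a Corridor

The hard states resemble those of the Navig-xy domain of Ståhlberg et al., whose objects are coordinates and whose cells are pairs of objects.

A *corridor* consists of two disjoint graphs $X$ and $Y$ and a sequence of distinct *cells* $c_i=(x_i,y_i)\in X\times Y$, for $0\le i\le m$. Consecutive cells agree in one component and are adjacent in the other. We call the vertices of $X$ and $Y$ *coordinates* and their edges *steps*.

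Let $G$ be an undirected graph with a loop at every vertex that contains $X$, $Y$, and the edges $c_0$ and $c_m$. It may have other vertices and edges. Let $r=2^{t-1}$, and let $R$ relate the vertices at distance at most $r$ in $G$. We require every cell to be in $R$.

For $\sigma\in\mathbb Z_2$, the state $S_\sigma$ has two objects $u^0,u^1$ for each vertex $u$ of $G$. Besides the Obj atoms, it contains, for all $a,b\in\mathbb Z_2$:

- $\mathrm{Link}(u^a,v^b)$ for each edge or loop $uv$ of $G$, in both directions;
- $\mathrm{Adj}(u^a,v^a)$ for each step $uv$, in both directions; and
- $\mathrm{At}(x_0^a,y_0^a)$ and the goal atom $\mathrm{At}_g(x_m^a,y_m^{a+\sigma})$.

In both states, $(u^a,v^b)\in R_t$ if and only if $(u,v)\in R$.

For $t=1$, these are navigation problems with two robots. An action changes one coordinate of an At atom along Adj, provided that Link marks the new cell as free. Unlike in Navig-xy, only free cells are listed, and the axes need not be paths. Actions preserve superscripts, so $S_0$ is solvable and $S_1$ is a dead end.

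R-GNN[$t$] separates the two states in $m+2$ layers. To see this, let $P_0=\mathrm{At}$ and

$$P_{j+1}=R_t\cap\big(P_j\cup(\mathrm{Adj}\circ P_j)\cup(P_j\circ\mathrm{Adj})\big).$$

By (F1)–(F3), $P_m\cap\mathrm{At}_g$ is $(m+1)$-definable. It is nonempty in $S_0$ and empty in $S_1$, so (F4) applies.

The network may be much faster than this. At first, it sees the parity $a+b$ of a pair $(u^a,v^b)$ only on loops, on steps, and at the two ends of the corridor. This knowledge then spreads to every pair in $R$ that closes a four-cycle with known pairs. The next lemma shows that it spreads in no other way. Powers of relations denote compositions.

**Lemma 4 (Propagation of Parities).** *Let $K_0\subseteq\dots\subseteq K_{2L}\subseteq R$ be symmetric relations, and let $\kappa:K_{2L}\to\mathbb Z_2$ be symmetric. Suppose that:*

1. *$K_0$ contains all loops, all steps, $c_0$, and $c_m$, and $\kappa$ is zero on these except that $\kappa(c_m)=1$;*
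2. *$R\cap K_j^3\subseteq K_{j+1}$ for $j<2L$; and*
3. *$\kappa$ sums to zero on every closed walk of length four in $K_{2L}$.*

*Then R-GNN[$t$] does not separate $S_0$ and $S_1$ in $L$ layers.*

*Proof.* Extend $\kappa$ to $K_{2L}^2$ by $\kappa(u,w)=\kappa(u,v)+\kappa(v,w)$. By condition 3, this does not depend on $v$, and by condition 1, it agrees with $\kappa$ on $K_{2L}$. Call $s\in\mathbb Z_2$ *$i$-admissible* for $(u,v)$ if $(u,v)\notin K_{2i}^2$ or $s=\kappa(u,v)$.

We prove the following for $i\le L$. If $g:\{u,v\}\to\mathbb Z_2$ and $g_u+g_v$ is $i$-admissible for $(u,v)$, then $(u^a,v^b)$ in $S_0$ has the same color $C_i$ as $(u^{a+g_u},v^{b+g_v})$ in $S_1$. The lemma is the case $u=v$, $a=b$, and $g=0$.

The case $i=0$ is trivial. Let $i<L$, and let $g_u+g_v$ be $(i+1)$-admissible, and hence $i$-admissible. Extend $g$ to each other vertex $w$ by

$$g_w=\begin{cases}g_u+\kappa(u,w)&\text{if }(u,w)\in K_{2i}^2,\\ g_v+\kappa(v,w)&\text{otherwise, if }(v,w)\in K_{2i}^2,\\ 0&\text{otherwise.}\end{cases}$$

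Let $\pi$ be the bijection $w^c\mapsto w^{c+g_w}$ on all objects, and let $e=(u^a,v^b)$.

The map $\pi$ preserves Obj, Link, and composition atoms. An Adj, At, or $\mathrm{At}_g$ atom of $A_t(S_0)$ with argument $e$ lies over a pair in $K_0$. This pair is $(u,v)$ or, when $u=v$, some $(u,w)$, up to reversal. On it, $g$ sums to $\kappa$, so condition 1 shows that the image is an atom of $A_t(S_1)$. The same holds for $\pi^{-1}$. Thus $\pi$ matches the atoms with argument $e$ to those with argument $\pi(e)$.

By induction, it remains to check that $g$ has an $i$-admissible sum on every argument of these atoms. Each atom involves at most one vertex $w\notin\{u,v\}$. By the choice of $g_w$, the check can fail only for a composition atom over distinct $u,v,w$ with both $(u,w)$ and $(v,w)$ in $K_{2i}^2$. In this case we show that

$$(u,v)\in K_{2i+2}^2\quad\text{and}\quad\kappa(u,v)=\kappa(u,w)+\kappa(w,v). \tag{3}$$

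At least two of the three pairs are in $R$. Since (3) is symmetric in $u$ and $v$, assume that $(v,w)\in R$. Then $(v,w)\in K_{2i+1}$ by condition 2. If $(u,w)\in R$, it is in $K_{2i+1}$ too, and (3) follows. Otherwise $(u,v)\in R\cap K_{2i+1}^3\subseteq K_{2i+2}$, and (3) follows from condition 3.

As $g_u+g_v$ is $(i+1)$-admissible, (3) gives $g_u+g_v=\kappa(u,v)$. Hence $g_v+g_w=\kappa(v,w)$, as required. ∎

## Lower Bounds on the Depth

We need long corridors on few coordinates in which four-cycles give no shortcuts. For a fixed $\rho$, write $u\approx v$ if at most $\rho$ steps lead from $u$ to $v$. Let $H$ be the graph on the coordinates whose edges are the steps and the cells.

**Lemma 5 (Corridors without Shortcuts).** *For each $\rho\ge1$ there is a constant $\gamma$ with the following property. For every odd prime $d$ and every $q\ge1$, there are a corridor with $O(qd^2)$ coordinates and length $m\ge qd^3$, and an integer $B=O(d^3)$, such that:*

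*(a) if $x_i\approx x_j$, $y_j\approx y_k$, $x_k\approx x_l$, and $y_l\approx y_i$, then $i,j,k,l$ can be split into two pairs, each with difference at most $\gamma$; and*

*(b) if $|i-j|\ge2B$, the coordinates of $c_i$ are at distance more than $4\rho$ in $H$ from those of $c_j$.*

*Proof.* Put $\beta=2\rho+1$, $\rho'=\rho+2\beta$, $\ell=4\rho'+3$, and $N=d^2$. The numbers $\alpha_s=2ds+(s^2\bmod d)$, for $0\le s<d$, are below $2d^2$. They form a Sidon set, meaning that a sum $\alpha_s+\alpha_{s'}$ determines $\{s,s'\}$ (Erdős and Turán 1941).

The *staircase* along two paths $u_0,\dots,u_k$ and $v_0,\dots,v_k$ is the sequence

$$(u_0,v_0),(u_1,v_0),(u_1,v_1),\dots,(u_k,v_k).$$

Take $q$ disjoint *blocks*. Each has two *axes*, a path on $0,\dots,N$ in $X$ and a path on $0,\dots,N+2\ell d^2$ in $Y$. Its $s$-th *diagonal* is the staircase along $0,\dots,N$ and $\ell\alpha_s,\dots,\ell\alpha_s+N$.

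List the diagonals block by block. Join the last cell of each diagonal to the first cell of the next by the staircase along two new paths of $\ell$ steps, one in $X$ and one in $Y$. We call these paths *handles*. With $B=2d(N+\ell)$, the result is a corridor of length $m=qB-2\ell\ge qd^3$.

For (a), let the *margin* of a cell be the distance from its index to the nearest index of a cell on a diagonal. Suppose a cell has margin more than $\beta$. Then all vertices within $\rho$ steps of its coordinates are inner vertices of its two handles. Any cell that uses such a vertex has an index within $\beta$ of its own.

If one of the four cells, say $c_i$, has margin more than $2\beta$, then $j$ and $l$ are within $\beta$ of $i$. So $c_l$ has margin more than $\beta$, and $k$ is within $\beta$ of $l$. This gives the two pairs.

Otherwise, replace each cell by the nearest cell on a diagonal. Indices move by at most $2\beta$ and coordinates by at most $\beta$ steps, so the hypothesis holds with $\rho'$ in place of $\rho$. Since $\rho'<\ell$, vertices of axes that are within $\rho'$ steps lie on the same axis and differ by at most $\rho'$ as integers. The four new cells are thus in one block, and

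$$|(y_i-x_i)-(y_j-x_j)+(y_k-x_k)-(y_l-x_l)|\le4\rho' .$$

On diagonal $s$, the difference $y-x$ is $\ell\alpha_s$ or $\ell\alpha_s-1$. If the cells lie on diagonals $s_i,s_j,s_k,s_l$, then

$$\ell\,|\alpha_{s_i}-\alpha_{s_j}+\alpha_{s_k}-\alpha_{s_l}|\le4\rho'+2<\ell .$$

By the Sidon property, either $s_i=s_j$ and $s_k=s_l$, or $s_j=s_k$ and $s_l=s_i$. Two cells on one diagonal that are within $\rho'$ in some component have indices within $2\rho'+1$. So (a) holds with $\gamma=2\rho'+1+4\beta$.

For (b), the part of the corridor between $c_i$ and $c_j$ contains a whole staircase that leads from one block to the next. Give the vertices of its two handles the heights $0,\dots,\ell$ in order. Give height $0$ to all earlier axes and handles, and height $\ell$ to all later ones. An edge of $H$ changes the height by at most one, so the distance is at least $\ell>4\rho$. ∎

**Theorem 6 (Lower Bounds).** *Fix $t\ge1$. For all large $n$, there are two states with at most $n$ objects that R-GNN[$t$] separates, but only in $\Omega(n^{3/2})$ layers if $t=1$, and only in $\Omega(n^{4/3})$ layers if $t\ge2$. R-GNN[$t+1$] and the dense model separate them in $\lceil\log_2n\rceil+4$ layers. In particular, $D_1(n)=\Theta(n^{3/2})$.*

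*Proof.* Apply Lemma 5 with $\rho=4r$ and a large prime $d$. Take $q=1$ if $t=1$, and $q=d$ otherwise.

*The graph $G$.* Start with $X$, $Y$, $c_0$, and $c_m$. Attach to each coordinate $u$ a private path $u=u_0,\dots,u_{r-1}$, and join all the ends $u_{r-1}$ to one new vertex $z$. If $t=1$, add every cell as an edge. If $t\ge2$, add instead $2B$ *hubs*, and join hub number $i\bmod 2B$ to $u_{r/2-1}$ for both coordinates $u$ of each cell $c_i$. Finally, add all loops. In both cases every cell is in $R$, so R-GNN[$t$] separates $S_0$ and $S_1$.

*The relation $K$.* Say that $(x,y)\in X\times Y$ and its reverse are *near* $c_i$ if $x$ is within $r$ steps of $x_i$ and $y$ is within $r$ steps of $y_i$. Let $K$ consist of the loops, the pairs of coordinates at most $r$ steps apart, and the pairs in $R$ that are near some cell. Call the last kind *crossing*. Give each crossing pair and its reverse the index $\iota$ of one cell that they are near, with $\iota(c_0)=0$ and $\iota(c_m)=m$.

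We show that

$$R\cap K^3\subseteq K. \tag{4}$$

Let $(u,v)\in R\cap K^3$ with $u\neq v$. Both vertices are coordinates. If $t=1$, the pair is a step or a cell, and so it is in $K$.

Let $t\ge2$, and take a shortest path from $u$ to $v$ in $G$. Its length is at most $r$. Suppose first that it visits only coordinates. Since $m\ge2B$ for large $d$, part (b) shows that it uses at most one of $c_0$ and $c_m$. Its other edges are steps, so $(u,v)\in K$.

Otherwise, the path visits $z$ or a hub. These are at distance $r$ and $r/2$, respectively, from the set of coordinates. So the path runs directly from $u$ to a hub and from there to $v$. Then $u$ and $v$ belong to cells $c_i$ and $c_j$ with $i\equiv j\pmod{2B}$. A pair in $K^3$ is at distance at most $3(2r+1)\le4\rho$ in $H$, so (b) forces $i=j$. The pair is then a cell or its reverse, which proves (4).

*Closed walks.* A closed walk of length four in $K$ has zero, two, or four crossing pairs. These can be matched so that matched indices differ by at most $\gamma$. With four crossing pairs, this is part (a), because the cells of consecutive pairs have coordinates within $2r$ steps. With two, of indices $i$ and $j$, we have $x_i\approx x_j$ and $y_i\approx y_j$, and we apply (a) to $i,j,j,j$.

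*Applying Lemma 4.* Let $L$ satisfy $(4L+1)\gamma<m$. Let $K_j$ consist of the non-crossing pairs of $K$ and the crossing pairs with $\min(\iota,m-\iota)\le j\gamma$. Let $\kappa$ be one exactly on the crossing pairs with $\iota>m/2$. Condition 1 is clear.

For condition 2, a pair in $R\cap K_j^3$ is in $K$ by (4), and it completes a closed walk of length four. If it is crossing, it is matched with a crossing pair of $K_j$, and so it is in $K_{j+1}$. For condition 3, every index in $K_{2L}$ is at most $2L\gamma$ or at least $m-2L\gamma$. These ranges are more than $\gamma$ apart, so matched pairs have the same value of $\kappa$.

Hence $\Omega(m)$ layers are needed. For $t=1$, there are $O(d^2)$ objects and $m\ge d^3$. For $t\ge2$, there are $O(d^3)$ objects and $m\ge d^4$. Bertrand's postulate provides a suitable $d$ for every large $n$.

*Fast separation.* Because of $z$, the relation $R_{t+1}$ contains all pairs of copies of coordinates. So for R-GNN[$t+1$] and for the dense model, repeated squaring with (F3) makes the reflexive transitive closure $\mathrm{Adj}^*$ definable in $1+\lceil\log_2n\rceil$ layers. The relation $(\mathrm{Adj}^*\circ\mathrm{At}\circ\mathrm{Adj}^*)\cap\mathrm{At}_g$ takes two more. It is nonempty only in $S_0$, and (F4) applies. ∎

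For $t=1$, all vertices of $G$ other than $z$ have degree $O(\sqrt n)$, so there are $\Theta(n^2)$ composition atoms. This is the regime for which R-GNN[1] was designed. Even so, it must send $\Omega(n^{7/2})$ messages in total to tell the solvable state from the dead end, while the dense model needs only $O(n^3\log n)$.

## On the Choice of Aggregation

The proof of Theorem 3 uses counting to form matrix products. We show that it cannot do without counting. The idea is to hide the parities in a random table, where every small pattern occurs and a set of messages therefore reveals very little.

**Theorem 7 (Max Aggregation).** *For every $t\ge1$, $D_t^{\max}(n)$ is $\Omega(n^2/\log^4n)$ and at most $4n^2$. The same holds for the dense model. Moreover, there are $n$-element structures over a fixed binary language that three-variable first-order logic distinguishes only with quantifier depth $\Omega(n^2/\log^4n)$.*

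*Proof.* The upper bound holds because the disjoint union of two states has at most $4n^2$ pairs.

*The table.* Take an $X$-axis and a $Y$-axis, each with positions $1,\dots,N+1$ and with $\lambda$ distinct *letters* at each position. We need a bit $M(a,b)\in\mathbb Z_2$ for each $X$-letter $a$ and $Y$-letter $b$, such that:

> **(E)** For any position on one axis, any set of at most four letters of the other axis, and any bits prescribed for these, at least three letters at that position have the prescribed bits.

For a random table, each requirement fails with probability at most $3(15/16)^{\lfloor\lambda/3\rfloor}$. There are $O(N^5\lambda^4)$ requirements, so a table exists with $\lambda=O(\log N)$.

*The path.* Let $N\ge3$ be odd. Let $c_0,\dots,c_m$ be the path in $\{1,\dots,N\}^2$ that sweeps the rows $1,3,\dots,N$ in alternating directions, with one connecting cell between consecutive sweeps. Then $m=\Theta(N^2)$. Every $2\times2$ window meets the path in at most three cells, and their indices are consecutive.

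*The states.* An object is a pair $(a,a')$ of letters at consecutive positions of one axis. Its position is that of $a$. There are $2N\lambda^2$ objects, so we can take $N=\Theta(n/\log^2n)$. The predicate Link holds for all pairs of objects, which makes every model in the theorem coincide with the dense one. The predicate Adj relates each $(a,a')$ to each $(a',a'')$.

Let $o=(a,a')$ be an $X$-object at position $x$, and let $o'=(b,b')$ be a $Y$-object at position $y$. For $w\in\mathbb Z_2$, the state $S_\sigma$ contains:

- $\mathrm{Hor}_w(o,o')$ if $(x,y)$ and $(x+1,y)$ are on the path and $M(a,b)+M(a',b)=w$;
- $\mathrm{Ver}_w(o,o')$ if $(x,y)$ and $(x,y+1)$ are on the path and $M(a,b)+M(a,b')=w$;
- $\mathrm{At}(o,o')$ if $(x,y)=c_0$ and $M(a,b)=0$; and
- $\mathrm{At}_g(o,o')$ if $(x,y)=c_m$ and $M(a,b)=\sigma$.

*The states are separated.* Let $P_0,P_1$ be the least relations such that $\mathrm{At}\subseteq P_0$ and, for all $v,w\in\mathbb Z_2$, the relation $P_{v+w}$ contains

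$$\mathrm{Adj}^{-1}\circ(P_v\cap\mathrm{Hor}_w),\qquad(\mathrm{Adj}\circ P_v)\cap\mathrm{Hor}_w,\qquad(P_v\cap\mathrm{Ver}_w)\circ\mathrm{Adj}.$$

The rules move right, left, and up. Finitely many applications reach the fixed point in both states, so $P_0$ is definable by (F1)–(F3). By induction, each pair in $P_v$ has $M(a,b)=v$. Hence $P_0\cap\mathrm{At}_g$ is empty in $S_1$.

In $S_0$, start from an At pair, which exists by (E), and follow the path. Each move introduces one freely chosen letter. In the last row, the $Y$-object is fixed and any final $X$-object can be reached. By (E), one of these has $M(a,b)=0$. So $P_0\cap\mathrm{At}_g$ is nonempty in $S_0$, and (F4) applies.

*Good matches.* A *match* from a tuple of objects in $S_0$ to one in $S_1$ is a bijection $\pi$ between their sets of letters that preserves axes and positions and maps the first tuple to the second. A pair of objects *covers* $j$ if it has an $X$-letter $a$ and a $Y$-letter $b$ whose positions form $c_j$. A pair covers at most three indices, and they are consecutive.

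A match of pairs is *$i$-good* if there is a *shift* $s\in\mathbb Z_2$ such that, for every covered $j$ with letters $a,b$,

$$M(\pi a,\pi b)=M(a,b)+s,\qquad s=0\text{ if }j\le2i,\qquad s=1\text{ if }j\ge m-2i .$$

An $(i+1)$-good match is $i$-good. A $0$-good match preserves equality and all atoms on its two objects, in both directions.

Let $4L<m$ and $i<L$, so that $m-4i\ge5$. We claim that an $(i+1)$-good match of $(o,o')$ extends to any third object $o''$, in either state, so that it is $i$-good on all pairs of the three objects. The definition is symmetric in the two states, so let $o''$ be in $S_0$. There are three cases.

1. *All three objects are on one axis.* Nothing is covered, and we map new letters to unused letters at the same positions.

2. *The objects $o,o'$ are on one axis and $o''$ is on the other.* Choose $\tau$ with $2i\le\tau<m-2i$ such that neither $(o,o'')$ nor $(o',o'')$ covers both $\tau$ and $\tau+1$. This excludes at most four values. By (E), we can map the two letters of $o''$ so that a bit at cell $c_j$ changes exactly when $j>\tau$. Each new pair then has a single shift of the required value.

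3. *The objects $o,o'$ are on different axes.* Say that $o''$ is on the axis of $o$. Let $J$ and $J'$ be the sets of indices covered by $(o,o')$ and $(o'',o')$. If they meet, keep the old shift. It is allowed at level $i$ because each index in $J'$ is within two of an index in $J$. If they are disjoint, take any shift allowed for $J'$, which exists as $m-4i\ge5$. Letters shared by $o$ and $o''$ contribute only indices in $J\cap J'$, so their bits are already correct. By (E), the other letters of $o''$ can be mapped to unused letters with the required bits.

This proves the claim. An atom of $A_t(S_\sigma)$ with argument $(o,o')$ involves at most one further object. So, by induction on $i\le L$, pairs related by an $i$-good match have the same color $C_i^{\max}$. The identity is an $L$-good match on each $(o,o)$, which covers nothing. Thus the states are not separated in $L$ layers when $4L<m$, and $m=\Theta(n^2/\log^4n)$.

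Finally, the claim is a strategy for Duplicator in $L$ rounds of the three-pebble game. No three-variable sentence of quantifier depth $L$ therefore distinguishes the states. Some three-variable sentence does, because compositions, converses, and Boolean operations can be written with three variables. ∎

## Conclusions

With counting aggregation, R-GNN[1] needs $\Theta(n^{3/2})$ layers in the worst case to reach its full distinguishing power. The exponent comes from the design of its composition atoms, which pass information around four-cycles. With max aggregation, the depth is nearly quadratic, and adding compositions does not reduce this worst case.

For fixed $t\ge2$, we have only placed the exponent between $4/3$ and $3/2$. The construction for $t=1$ does not carry over directly, since $R_t$ is then a union of $n$ cliques and cannot be prescribed pair by pair. The logarithmic factors in Theorem 7 are also open. Finally, the results are worst-case bounds on separating states. They do not say how wide a network must be, or how many layers standard benchmarks require.
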